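\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\calB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\topc}{\operatorname{top}}

\begin{document}
\title{Justified Representation: From Droop to Condorcet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In an election with $n$ voters and $k$ seats, the Droop quota $q=\frac{n}{k+1}$ gives rise to two requirements. By Droop's Proportionality Criterion, a solid coalition of more than $\ell q$ voters should win $\ell$ seats. By the ranked version of Justified Representation, which for $k=1$ is Condorcet's criterion, no losing candidate should be preferred to all winners by more than $q$ voters. For approval ballots the two are compatible. For ranked ballots the second can be unsatisfiable, and the known randomized relaxations of it do not guarantee the first.
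We show that a single lottery achieves both, with no loss in either quota. For every $k$ and every profile of weak orders, there is a lottery over committees such that \emph{every} outcome satisfies Droop's criterion (for coalitions that strictly prefer their candidates to all others), and every candidate, \emph{conditional on losing}, has an expected support of at most $q$ against the winners. For $k=1$ the latter condition defines maximal lotteries, and for a single committee and approval ballots it implies Droop-EJR+. The quota is optimal.
We can sample such a lottery in time polynomial in the input size and $1/\varepsilon$, with exact proportionality and an additive error of $\varepsilon n$ in the unconditioned form of the support bound. Without randomization, we show that some committee satisfying Droop's criterion has no challenger that more than $(8\log_2k+5)q$ voters strictly prefer to all its members.
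\end{abstract}

\section{Introduction}
The Droop quota~\cite{droop} rests on a counting argument: if $k+1$ candidates compete for $n$ votes, then one of them gets at most $q=\frac{n}{k+1}$. Casey and Elkind~\cite{CE} recently showed that all standard axioms of the Justified Representation (JR) family for approval ballots remain satisfiable at this quota. Becker, Greger and Peters~\cite{BGP} then did the same for the core. For approval ballots, the strongest classical requirements can therefore be met simultaneously, and at the best possible quota.

The situation is different for ranked ballots, where the Droop quota is actually used. There it has two interpretations. The first is \emph{Proportionality for Solid Coalitions (PSC)}, also known as Droop's Proportionality Criterion~\cite{dummett,woodall}: if more than $\ell q$ voters rank a set of candidates above all others, then this set should get $\ell$ seats. It is the standard justification of the Single Transferable Vote (STV). The second is \emph{local stability}~\cite{local}, the ranked analog of JR: no losing candidate should be preferred to every winner by more than $q$ voters. For $k=1$, it asks for a weak Condorcet winner.

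Each of these misses something. PSC is silent about voters whose agreement is not solid, and STV may reject a candidate whom almost everyone prefers to all winners. Local stability is content with giving a large coalition one excellent representative, and it may be unsatisfiable. For one seat, there is a well-known remedy: \emph{maximal lotteries}~\cite{kreweras,fishburn,BBS} meet Condorcet's requirement in expectation, and they never choose against a solid majority. For several seats, \emph{stable lotteries}~\cite{cheng,CRTW} recover the first of these properties, but their outcomes may deny a solid coalition its seats.

It is not clear that both properties can be had. At the Droop quota, solid coalitions may claim all $k$ seats, and the bound of $q$ on expected support is tight even when all $k$ seats are free. Hence no seat can be set aside for either purpose. We show that the two requirements are nevertheless compatible in every election.

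\subsection{Our Contribution}
We call a lottery \emph{Droop-maximal} if every candidate, conditional on losing, has an expected support of at most $q$ against the winning committee. This notion specializes to maximal lotteries and to local stability, and it strengthens both stable lotteries and Droop-EJR+ (Proposition~\ref{prop:special}). Our main result is the following.

\begin{theorem}\label{thm:main}
Every election with weak-order ballots admits a Droop-maximal lottery all of whose outcomes provide Droop-PSC.
\end{theorem}

With ties, PSC refers to coalitions that \emph{strictly} prefer their candidates to all others. This restriction is necessary (Proposition~\ref{prop:ties}), and the quota cannot be lowered (Proposition~\ref{prop:quota}).

The proof has two ingredients. In Section~\ref{sec:psc} we divide the electorate into $k+1$ equal parts and use them to build a matroid all of whose bases provide Droop-PSC. We show that Droop's counting argument survives inside this matroid: among any $k+1$ candidates, those that can be dropped without leaving the matroid have at most $q$ votes on average. In Section~\ref{sec:lottery} we turn this local fact into a lottery.

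The matroid has two further uses. In Section~\ref{sec:alg} it yields a polynomial-time sampler for which PSC is exact and maximality holds up to an additive error (Theorem~\ref{thm:alg}). In Section~\ref{sec:det} it yields a single Droop-PSC committee that is locally stable up to a factor of $O(\log k)$ (Theorem~\ref{thm:det}); we do not know whether this factor is tight. Table~\ref{tbl} compares these results with earlier ones. The examples that delimit them are in the appendix.

\subsection{Related Work}
PSC is due to Dummett~\cite{dummett}, and its Droop version to Woodall~\cite{woodall}. Aziz and Lee~\cite{AL} extend it to weak orders, and recent papers strengthen it in other directions~\cite{AGL,MK}. Combining Droop proportionality with Condorcet's principle is the aim of Tideman's CPO-STV~\cite{tideman} and of Schulze STV~\cite{schulze}. These rules are deterministic, so they cannot always keep challengers within a quota.

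Aziz et al.~\cite{local} introduce local stability and show that it can be unsatisfiable. Cheng et al.~\cite{cheng} prove that lotteries can bound the expected support of each challenger by the Hare quota $\frac nk$. Charikar et al.~\cite{CRTW} obtain the Droop quota by means of $k$ independent draws. These two papers are the closest to this one. Their guarantees are not conditional on the challenger losing, and they do not require the outcomes to provide PSC. Committees that are locally stable up to a constant factor exist~\cite{JMW,six}, again without a PSC guarantee. Work on best-of-both-worlds committee voting~\cite{bobw,ABS} also combines ex-ante and ex-post axioms, but its ex-ante axioms concern expected utilities.

Several of our tools are borrowed. Serving solid coalitions from the smallest candidate set upwards goes back to Dummett~\cite{dummett}. Answering a distribution over challengers by sampling from it is the method of~\cite{cheng,CRTW}, and the rounds in Section~\ref{sec:det} follow the iterated rounding of Jiang et al.~\cite{JMW}. Averaging over all swaps is the standard argument for Proportional Approval Voting (PAV); see~\cite{CE} for its Droop form. What is new is that this averaging can be confined to proportional committees at no cost.

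\begin{table}[t]
\caption{Guarantees for strict rankings, with $q=\frac{n}{k+1}$. The support of a challenger is the number of voters who prefer it to all winners.}\label{tbl}
\centering
\begin{tabular}{@{}llll@{}}
\toprule
 & Seats\quad & Droop-PSC\quad & Support of a challenger\\
\midrule
STV & any & always & can be $n-k$ (Proposition~\ref{prop:indep})\\
Maximal lotteries~\cite{fishburn} & one & always & $\le q$ in expectation, given that it loses\\
Stable lotteries~\cite{cheng,CRTW} & any & not guaranteed\quad & $\le q$ in expectation\\
Approximately stable committees~\cite{JMW,six}\quad & any & not guaranteed & $O(q)$\\
Theorem~\ref{thm:main} & any & always & $\le q$ in expectation, given that it loses\\
Theorem~\ref{thm:det} & any & always & $\le(8\log_2k+5)q$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
\begin{definition}[Election]
An \emph{election} consists of a set $C$ of $m$ candidates, a set $N$ of $n$ voters, a weak order $\succeq_i$ on $C$ for each $i\in N$, and an integer $k$ with $1\le k<m$. A \emph{committee} is a subset of $C$ of size $k$. A \emph{lottery} is a probability distribution over committees, and its \emph{outcomes} are the committees that have positive probability.
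\end{definition}

Throughout, $q=\frac{n}{k+1}$. Strict rankings and approval ballots are special cases, the latter being weak orders with at most two indifference classes. We write $c\succ_iW$ if $c\succ_iw$ for all $w\in W$. We abbreviate $W\cup\{c\}$ to $W+c$ and $Z\setminus\{d\}$ to $Z-d$.

\subsection{Representation Axioms}
For a nonempty $X\subseteq C$, let $N_X$ be the set of voters $i$ such that $x\succ_iy$ for all $x\in X$ and $y\in C\setminus X$. These voters are \emph{solid} for $X$. In particular, $N_C=N$. The sets for which a given voter is solid form a chain under inclusion.

\begin{definition}[Droop-PSC~\cite{dummett,woodall}]
A committee $W$ provides \emph{Droop-PSC} if, for every nonempty $X\subseteq C$ and every positive integer $\ell$ with $|N_X|>\ell q$, we have $|W\cap X|\ge\min\{\ell,|X|\}$.
\end{definition}

To measure the strength of a challenger, we hold a plurality vote among the challenger and the winners. For a nonempty $Z\subseteq C$, let $\topc_i(Z)$ be the set of $i$'s most preferred members of $Z$. Each voter splits one vote equally among them, so $d\in Z$ receives
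\[
v(d,Z)=\sum_{i\,:\,d\in\topc_i(Z)}\frac1{|\topc_i(Z)|}
\]
votes, and $\sum_{d\in Z}v(d,Z)=n$. The \emph{support} of $c\notin W$ against $W$ is $s(c,W)=v(c,W+c)$. It is at least $|\{i:c\succ_iW\}|$, with equality for strict rankings.

\begin{definition}[Droop-maximal lottery]
A lottery $\pi$ is \emph{Droop-maximal} if every $c\in C$ satisfies
\begin{equation}\label{eq:max}
\sum_{W\not\ni c}\pi(W)\,\bigl(s(c,W)-q\bigr)\le0 .
\end{equation}
Equivalently, either $c$ is always elected, or $\E[s(c,W)\mid c\notin W]\le q$. A committee is Droop-maximal if the lottery that always selects it is.
\end{definition}

The conditioning matters. A bound on the unconditional expectation allows a candidate who is ranked first by everyone to lose with probability $\frac1{k+1}$, whereas~\eqref{eq:max} forces this candidate to win.

\subsection{Special Cases}
For approval ballots $(A_i)_{i\in N}$, a committee $W$ provides \emph{Droop-EJR+}~\cite{CE} if there is no $c\notin W$ and no $\ell\ge1$ such that more than $\ell q$ voters $i$ have $c\in A_i$ and $|A_i\cap W|<\ell$. The PAV rule selects the committees that maximize $\sum_{i}\sum_{j=1}^{|A_i\cap W|}\frac1j$.

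\begin{proposition}\label{prop:special}
\begin{enumerate}
\item For $k=1$, the Droop-maximal lotteries are exactly the maximal lotteries.
\item For strict rankings, a committee is Droop-maximal if and only if it is locally stable.
\item For approval ballots, every PAV committee is Droop-maximal, and every Droop-maximal committee provides Droop-EJR+.
\item If $\pi$ is Droop-maximal, then every $T\subseteq C$ satisfies
\[
\E_{W\sim\pi}\bigl|\{i: c\succ_iW\text{ for some }c\in T\}\bigr|\le q\cdot\E_{W\sim\pi}|T\setminus W|.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
For $k=1$, the quantity $s(c,\{w\})-\frac n2$ is half the majority margin of $c$ over $w$. Thus~\eqref{eq:max} says that no candidate has a positive expected margin over $\pi$, which is the definition of a maximal lottery. The second claim is immediate.

For the third, let $W$ be a PAV committee, let $c\notin W$, and put $Z=W+c$. Deleting $d$ from $Z$ lowers the PAV score by $v(d,Z)-\frac{n_0}{k+1}$, where $n_0$ voters approve no member of $Z$. Hence $c$ minimizes $v(\cdot,Z)$, and so $s(c,W)\le q$. Further, in a violation of Droop-EJR+ more than $\ell q$ voters give at least $\frac1\ell$ each to $c$, so its support exceeds $q$.

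For the fourth, add up~\eqref{eq:max} over $c\in T$.\qed
\end{proof}

The fourth item is the stability notion of Cheng et al.~\cite{cheng} for rankings, strengthened in two ways: seats cost $q$ instead of $\frac nk$, and deviating voters pay only for candidates who are not elected already.

\section{Proportionality for Solid Coalitions}\label{sec:psc}
Replacing every voter with $k+1$ copies multiplies $q$, all supports and all coalition sizes by $k+1$, so it affects neither axiom. From now on, we therefore assume that $q$ is an integer.

\subsection{Constituencies}
A \emph{transversal} of a list of sets $(X_1,\dots,X_t)$ is a set $\{w_1,\dots,w_t\}$ of $t$ distinct candidates with $w_j\in X_j$ for all $j$. Its existence can be tested by bipartite matching.

\begin{lemma}\label{lem:const}
In polynomial time, we can find disjoint groups $S_1,\dots,S_k\subseteq N$ of $q$ voters each, and sets $X_1,\dots,X_k\subseteq C$, such that
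\begin{enumerate}
\item $S_j\subseteq N_{X_j}$ for every $j$;
\item $(X_1,\dots,X_k)$ has a transversal;
\item every transversal of $(X_1,\dots,X_k)$ provides Droop-PSC.
\end{enumerate}
\end{lemma}
\begin{proof}
There are at most $nm$ sets $X$ with $N_X\ne\varnothing$. We consider them in order of nondecreasing size, so that $C$ comes last. Initially the list is empty and all voters are unused. When it is the turn of $X$, we repeat the following step for as long as possible:
\begin{quote}
If $N_X$ contains more than $q$ unused voters, and the list still has a transversal after $X$ is appended to it, then append $X$, take $q$ unused voters of $N_X$ as the corresponding group, and mark them as used.
\end{quote}
After $k$ steps only $q$ voters are unused, so the list never has more than $k$ entries. On the other hand, while it has fewer than $k$ entries, $C$ can be appended, because $N_C=N$ and $m>k$. Thus we end with exactly $k$ entries, and the first two properties hold.

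Let $W$ be a transversal of the final list, and suppose that $|N_X|>\ell q$. Consider the moment when the turn of $X$ ends. There are two possible reasons for this.

Suppose first that at most $q$ voters of $N_X$ are unused. Then more than $(\ell-1)q$ of them are used, so at least $\ell$ of the groups formed so far meet $N_X$. If $S_j$ is such a group, then some voter is solid for both $X_j$ and $X$, so one of these sets contains the other. Since $|X_j|\le|X|$, we have $X_j\subseteq X$. Hence $|W\cap X|\ge\ell$.

Otherwise, appending $X$ would leave the list without a transversal. Then every transversal of the current list contains all of $X$, since a missing element of $X$ could represent the new entry. As $W$ contains a transversal of the current list, we get $X\subseteq W$.\qed
\end{proof}

We fix these groups and sets, and call $S_1,\dots,S_k$ the \emph{constituencies}. Exactly $q$ voters belong to none of them. Let $\calB$ be the family of all transversals of $(X_1,\dots,X_k)$. By the theorem of Edmonds and Fulkerson~\cite{EF}, $\calB$ is the family of bases of a matroid, whose independent sets are the transversals of sublists. In particular, every transversal of a sublist extends to a member of $\calB$.

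\subsection{Droop's Argument within the Matroid}
For a set $Z$ of $k+1$ candidates, let
\[
R(Z)=\{d\in Z: Z-d\in\calB\}
\]
be the set of its \emph{removable} members. The candidate with the fewest votes in $Z$ need not be removable, since it may hold a seat that is owed to a solid coalition. The next lemma shows that the non-removable candidates, taken together, always account for their share of the votes.

\begin{lemma}\label{lem:count}
For every $Z\subseteq C$ with $|Z|=k+1$, we have $\sum_{d\in R(Z)}\bigl(v(d,Z)-q\bigr)\le0$.
\end{lemma}
\begin{proof}
We may assume that $R(Z)$ contains some candidate $c$. Write $Z-c=\{w_1,\dots,w_k\}$ with $w_j\in X_j$. Let $D$ be the set obtained by starting from $\{c\}$ and repeatedly adding $w_j$ whenever $X_j$ meets the current set. Put $J=\{j:w_j\notin D\}$. By construction,
\begin{equation}\label{eq:tight}
w_j\in X_j\cap Z\subseteq Z\setminus D\quad\text{for all }j\in J,\qquad\text{and}\qquad|Z\setminus D|=|J|.
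\end{equation}

We claim that $D=R(Z)$. For each $d\in D$, there is a sequence of distinct candidates $c=d_0,d_1,\dots,d_t=d$ with $d_r=w_{j_r}$ and $d_{r-1}\in X_{j_r}$ for $r=1,\dots,t$. Letting $d_{r-1}$ represent $X_{j_r}$ for each $r$ shows that $Z-d\in\calB$. Conversely, by~\eqref{eq:tight}, any transversal contained in $Z$ needs all of $Z\setminus D$ to represent the sets $X_j$ with $j\in J$. Thus no member of $Z\setminus D$ is removable.

Now let $j\in J$. The voters in $S_j$ are solid for $X_j$, and $X_j$ meets $Z$. Hence they give their entire vote to $X_j\cap Z$, which lies in $Z\setminus D$. The constituencies are disjoint, so $Z\setminus D$ receives at least $|J|q$ votes. This leaves at most $n-|J|q=(k+1-|J|)q=|D|q$ votes for $D$.\qed
\end{proof}

\section{Droop-Maximal Lotteries}\label{sec:lottery}
\subsection{Existence}
For $c\in C$ and a committee $W$, define the \emph{excess} of $c$ by
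\[
g_c(W)=\begin{cases}s(c,W)-q&\text{if }c\notin W,\\0&\text{if }c\in W.\end{cases}
\]
Then~\eqref{eq:max} reads $\E_{W\sim\pi}[g_c(W)]\le0$.

For approval ballots, swapping a strong challenger for a weak winner raises the PAV score, so repeated swaps terminate. For rankings they may cycle. Instead of following the swaps, we weight the committees so that the swaps cancel.

Given positive weights $\mu=(\mu_c)_{c\in C}$, write $\mu^Y=\prod_{c\in Y}\mu_c$ for $Y\subseteq C$. Let $\pi_\mu$ be the lottery on $\calB$ in which the probability of $W$ is proportional to $\mu^W$.

\begin{lemma}\label{lem:avg}
For all positive weights $\mu$, we have $\E_{W\sim\pi_\mu}\bigl[\sum_{c\in C}\mu_c\,g_c(W)\bigr]\le0$.
\end{lemma}
\begin{proof}
The map $(W,c)\mapsto(W+c,c)$ is a bijection from the pairs with $W\in\calB$ and $c\notin W$ to the pairs $(Z,c)$ with $|Z|=k+1$ and $c\in R(Z)$. Moreover, $\mu^W\mu_c=\mu^Z$, and this does not depend on which member of $Z$ is the challenger. Therefore
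\[
\sum_{W\in\calB}\mu^W\sum_{c\notin W}\mu_c\bigl(s(c,W)-q\bigr)
=\sum_{Z\,:\,|Z|=k+1}\mu^Z\sum_{c\in R(Z)}\bigl(v(c,Z)-q\bigr).
\]
The right-hand side is nonpositive by Lemma~\ref{lem:count}.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Consider the finite zero-sum game in which one player chooses $W\in\calB$, the other chooses $c\in C$, and the first pays $g_c(W)$ to the second.

Suppose that its value is positive. By the minimax theorem, there is a distribution $\mu$ on $C$ with $\sum_c\mu_cg_c(W)>0$ for every $W\in\calB$. These finitely many inequalities are strict, so after a small perturbation we may assume that all $\mu_c$ are positive. This contradicts Lemma~\ref{lem:avg}.

Hence the value is at most $0$. An optimal strategy of the first player is then a lottery on $\calB$ with $\E[g_c(W)]\le0$ for all $c$. It is Droop-maximal, and by Lemma~\ref{lem:const} all of its outcomes provide Droop-PSC.\qed
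\end{proof}

\subsection{Consequences}
Let $\mathcal F$ be the rule that returns all Droop-maximal lotteries whose outcomes provide Droop-PSC. By Theorem~\ref{thm:main}, it always returns at least one lottery. It is anonymous and neutral, and it shares two well-known properties with maximal lotteries~\cite{BBS}.

\begin{corollary}
If a candidate has support greater than $q$ against every committee that omits it, then every lottery returned by $\mathcal F$ elects it with probability one. If $\mathcal F$ returns $\pi$ for two disjoint electorates, with the same $C$ and $k$, then it returns $\pi$ for their union.
\end{corollary}
\begin{proof}
The first claim follows from~\eqref{eq:max}. For the second, note that $W$ provides Droop-PSC if and only if $|N_X|\le(|W\cap X|+1)q$ for all $X\not\subseteq W$. Both these inequalities and~\eqref{eq:max} can be added over disjoint electorates.\qed
\end{proof}

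Proportionality also costs nothing in the worst case for the Chamberlin--Courant objective.

\begin{corollary}\label{cor:rank}
For strict rankings, there is a committee that provides Droop-PSC and in which the average rank of a voter's favorite member is at most $\frac{m+1}{k+1}$. No better bound holds, even without PSC.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:avg} with equal weights gives a $W\in\calB$ with $\sum_{c\notin W}s(c,W)\le(m-k)q$. A voter whose favorite member has rank $r$ contributes $r-1$ to this sum. Hence the average rank is at most $1+\frac{m-k}{k+1}=\frac{m+1}{k+1}$. In the election of Proposition~\ref{prop:quota}, equality holds for every committee.\qed
\end{proof}

\section{Computation}\label{sec:alg}
The game in the proof of Theorem~\ref{thm:main} may have exponentially many rows. However, since $\calB$ is the family of bases of a matroid, we can sample from $\pi_\mu$ using the \emph{down-up walk}. One step of this walk deletes a uniformly random member of the current basis. It then adds a candidate, possibly the deleted one, chosen with probability proportional to its weight among those that restore a basis.

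Anari et al.~\cite{ALOV} prove that, for any matroid of rank $k$ and any positive weights $\mu$, the walk started at a basis $W_0$ is within total variation distance $\delta$ of $\pi_\mu$ after $O\bigl(k\log\frac1{\delta\pi_\mu(W_0)}\bigr)$ steps. We combine this with multiplicative weights, which Cheng et al.~\cite{cheng} also use to compute stable lotteries.

\begin{theorem}\label{thm:alg}
There is a randomized algorithm that, given an election and a rational $\varepsilon\in(0,1]$, runs in time polynomial in the input size and $1/\varepsilon$, and outputs a committee $W$ such that $W$ always provides Droop-PSC and $\E[g_c(W)]\le\varepsilon n$ for every $c\in C$.
\end{theorem}
\begin{proof}
Let $\eta=\varepsilon/4$ and $L=\lceil16\varepsilon^{-2}\ln m\rceil$. Put $h_c(W)=g_c(W)/n$, so that $h_c(W)\in[-1,1]$. Compute the constituencies, and set $\mu_{1,c}=1$ for all $c$. In round $t=1,\dots,L$, use the walk to draw $W_t\in\calB$ from a distribution within total variation distance $\varepsilon/4$ of $\pi_{\mu_t}$, and set
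\[
\mu_{t+1,c}=\mu_{t,c}\bigl(1+\eta h_c(W_t)\bigr).
\]
Output $W_t$ for a uniformly random $t$. The output lies in $\calB$, so it provides Droop-PSC.

Any two weights differ by a factor of at most $3^L$, so every basis has probability at least $m^{-k}3^{-kL}$. Thus the walk needs polynomially many steps. Each step solves at most $m$ matching problems, and all weights are rationals of polynomial length.

Let $\Phi_t=\sum_c\mu_{t,c}$ and $a_t=\sum_c\mu_{t,c}h_c(W_t)/\Phi_t$. Then $\Phi_{t+1}=\Phi_t(1+\eta a_t)$. Using $x-x^2\le\ln(1+x)\le x$ for $|x|\le\frac12$, we obtain for every $c$
\[
\eta\sum_{t=1}^Lh_c(W_t)-\eta^2L\le\ln\mu_{L+1,c}\le\ln\Phi_{L+1}\le\ln m+\eta\sum_{t=1}^La_t .
\]
Condition on the rounds before $t$. Under exact sampling, the expectation of $a_t$ would be nonpositive by Lemma~\ref{lem:avg}. Since $|a_t|\le1$, the sampling error raises it by at most $\varepsilon/2$. Therefore
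\[
\E\Bigl[\frac1L\sum_{t=1}^Lh_c(W_t)\Bigr]\le\frac\varepsilon2+\eta+\frac{\ln m}{\eta L}\le\varepsilon,
\]
and the left-hand side equals $\E[g_c(W)]/n$.\qed
\end{proof}

The error concerns the left-hand side of~\eqref{eq:max}. Thus a candidate that loses with probability $p>0$ has conditional expected support at most $q+\varepsilon n/p$.

\section{Deterministic Committees}\label{sec:det}
Approximately stable committees are usually built in rounds, each of which spends some seats on the voters who are still dissatisfied~\cite{JMW}. Here solid coalitions may own every seat. We therefore charge each selected candidate to voters whose constituencies can use it as their representative.

\begin{theorem}\label{thm:det}
Every election with weak-order ballots has a committee $W$ that provides Droop-PSC and satisfies $|\{i:c\succ_iW\}|\le(8\log_2k+5)\,q$ for every $c\in C$.
\end{theorem}
\begin{proof}
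We maintain a set $Y$ of selected candidates, initially empty, and a set of \emph{active} voters, initially $S_1\cup\dots\cup S_k$. As long as more than $4q$ voters are active, we perform a round.

\smallskip\noindent\emph{Thresholds.}
Let $A$ be the set of active voters at the start of the round, and let $r=\lceil|A|/(4q)\rceil-1$. Then $1\le r\le k$ and $r<|A|/(4q)\le r+1$. Apply Theorem~\ref{thm:main} to the voters in $A$ with $r$ seats, and let $V$ be a random committee drawn from the resulting lottery. For every $c$,
\[
\sum_{i\in A}\Pr[c\succ_iV]\le\frac{|A|}{r+1}\le4q .
\]
For $i\in A$, let $d_i$ be a most preferred candidate among those $d$ with $\Pr[d\succ_iV]\le\frac12$. Such a candidate exists, since a least preferred candidate qualifies. Put $B_i=\{c:c\succeq_id_i\}$. Then
\begin{equation}\label{eq:thr}
\Pr[V\cap B_i\ne\varnothing]\ge\tfrac12\quad\text{for all }i\in A,\qquad
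|\{i\in A:c\succ_id_i\}|\le8q\quad\text{for all }c\in C.
\end{equation}
The second bound holds because $c\succ_id_i$ implies $\Pr[c\succ_iV]>\frac12$.

\smallskip\noindent\emph{Selection.}
First, for each $j$, deactivate every active $i\in S_j$ with $X_j\subseteq B_i$. Voter $i$ is solid for both $X_j$ and $B_i$, so every $i\in S_j$ who remains active has $B_i\subseteq X_j$.

Next, while some candidate $y$ lies in $B_i$ for at least $q$ active voters $i$, deactivate $q$ of these voters. If $y\notin Y$, add $y$ to $Y$ and call these voters its \emph{sponsors}.

Let $A'$ be the set of voters who are active when this loop stops. Each candidate lies in fewer than $q$ of the sets $B_i$ with $i\in A'$. By~\eqref{eq:thr},
\[
\frac{|A'|}2\le\sum_{i\in A'}\E|V\cap B_i|\le rq<\frac{|A|}4 .
\]
Thus each round at least halves the number of active voters. This number starts at $kq$, and a round takes place only if it exceeds $4q$. Hence there are at most $\log_2k$ rounds.

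\smallskip\noindent\emph{Completion.}
Any $t$ members of $Y$ have $tq$ distinct sponsors, who come from at least $t$ constituencies. If a voter in $S_j$ sponsors $y$, then $y\in X_j$. By Hall's theorem, $Y$ is a transversal of a sublist of $(X_1,\dots,X_k)$. We extend it to a committee $W\in\calB$, which provides Droop-PSC.

Suppose that $i\in S_j$ was deactivated in some round. Then $W$ meets the set $B_i$ of that round, since this set contains either $X_j$ or a member of $Y$. Hence $c\succ_iW$ implies $c\succ_id_i$. By~\eqref{eq:thr}, each round therefore contributes at most $8q$ voters with $c\succ_iW$. The only other voters are the at most $4q$ who stay active and the $q$ outside all constituencies.\qed
\end{proof}

\section{Conclusions and Future Work}
Droop's Proportionality Criterion and the committee version of Condorcet's principle are compatible at the exact Droop quota, once the latter is read as it is for maximal lotteries. Only the second requirement needs to be relaxed to an expectation: the solid coalitions receive their seats in every draw.

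Several questions remain open. Can the factor $O(\log k)$ in Theorem~\ref{thm:det} be replaced with a constant, as it can without PSC~\cite{JMW}? Can an exact lottery as in Theorem~\ref{thm:main} be found in polynomial time? For strict rankings, can PSC be replaced with its recent strengthenings~\cite{AGL,MK}? For the last question, our existence proof applies to any nonempty family of committees that satisfies Lemma~\ref{lem:count}. Finally, it would be interesting to know whether $\mathcal F$ has an axiomatic characterization like that of maximal lotteries~\cite{BBS}.

\appendix
\section{Negative Results}
We first show that the quota in Theorem~\ref{thm:main} is optimal, even if PSC is dropped.

\begin{proposition}\label{prop:quota}
For all $m>k$, there is an election with strict rankings in which $s(c,W)=q$ for every committee $W$ and every $c\notin W$. In this election, every lottery leaves some candidate with unconditional expected support at least $(1-\frac km)q$, where winners count as having support zero.
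\end{proposition}
\begin{proof}
Take one voter for each of the $m!$ rankings. By symmetry, all members of a set of $k+1$ candidates receive $q$ votes. Under any lottery, some candidate loses with probability at least $1-\frac km$.\qed
\end{proof}

Next, neither of the two requirements implies the other.

\begin{proposition}\label{prop:indep}
A Droop-maximal committee may fail Droop-PSC. Conversely, for all $n>k+1$ there is an election with strict rankings in which every STV outcome has a challenger with support $n-k$.
\end{proposition}
\begin{proof}
Let $k=2$, and let every voter have the ranking $a\succ b\succ c$. Then $b$ has no support against $\{a,c\}$, so this committee is Droop-maximal. However, Droop-PSC requires $\{a,b\}$.

For the second claim, let each voter rank a private candidate first and a common candidate $c$ second, with no further candidates. No candidate reaches the quota at the first count, so STV eliminates $c$, who has no first preferences. The $n-k$ voters whose private candidate loses prefer $c$ to every winner.\qed
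\end{proof}

Finally, Aziz and Lee~\cite{AL} define a generalized PSC for weak orders, in which a coalition only needs to prefer its candidates weakly. For $k=1$ and the Droop quota, it implies the following: if a majority of the voters have $b$ among their top choices, then the winner is a top choice of at least one of these voters. Theorem~\ref{thm:main} does not extend to this axiom.

\begin{proposition}\label{prop:ties}
There is an election with weak-order ballots and $k=1$ in which every Droop-maximal lottery has an outcome that fails generalized Droop-PSC.
\end{proposition}
\begin{proof}
Take one voter with $b\succ a\succ c$, two voters with $b\sim c\succ a$, and two voters with $a\succ c\succ b$. Then $b$ beats $a$, $a$ beats $c$, and $c$ beats $b$, each by a margin of one. The three inequalities~\eqref{eq:max} read $\pi(a)\le\pi(c)\le\pi(b)\le\pi(a)$, so $a$ is elected with probability $\frac13$. However, three of the five voters have $b$ as a top choice, and none of them has $a$ as a top choice.\qed
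\end{proof}

\end{document}
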